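\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Xr}{\mathcal{X}_r}
\newcommand{\bC}{\overline{\mathcal{C}}}
\newcommand{\bS}{\overline{\mathcal{S}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title{The Cost of Minimally Invasive Reach-avoid Controllers for Control-affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
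\maketitle

\begin{abstract}
In this paper we ask how little a nominal controller must be changed, in the $L^2$ norm, so that a control-affine system reaches an open target from every state of a bounded safe set without leaving that set. Control guidance-barrier functions give upper bounds on this cost. We determine it for deterministic systems whose input set is closed and convex and whose velocities span at least two dimensions almost everywhere. If any reach-avoid controller exists, the infimal cost equals the cost of projecting the nominal controller onto the input set. The proof uses nested control guidance-barrier functions, which generalize Xue's lax ones. Suppose further that the data are analytic, the input set is a polyhedron, and an analytic controller satisfies the lax condition. Then one nested certificate defines a convex set of controllers that contains a minimizing sequence, and Lipschitz constant $L$ suffices for an excess squared cost $O(1/L)$. This order is exact whenever the projected nominal velocity points strictly out of the safe set at a boundary point away from the target. If the analytic controller points strictly inward, polynomial controllers of degree $d$ achieve $O(d^{-1+\gamma})$ for every $\gamma>0$, and the exponent $-1$ cannot be improved in general. In contrast, with uniformly elliptic noise, bounded inputs and a Lipschitz nominal controller, the projection cost is optimal only if the projected controller already meets the specification.
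\end{abstract}

\section{Introduction}
A safety-critical system often comes with a nominal controller that was designed for performance and carries no guarantee. A common remedy is to change this controller as little as possible until a specification can be proved \cite{ames}. Reach-avoid specifications are a basic case: the state has to arrive in a target set and must not leave a safe set on the way.

Xue \cite{xue} posed the problem of finding the reach-avoid controller closest in $L^2$ to a nominal controller. That work gives three sufficient conditions, based on exponential, asymptotic and lax control guidance-barrier functions. The lax condition \cite[Theorem 3]{xue} asks for a barrier inequality near the boundary of the safe set, and for a function $w$ that increases along the closed loop outside the target. Each choice of $w$ yields a convex set of controllers, and the cost is reduced by alternating between the controller and $w$. The outcome is an upper bound, whose distance from the optimum is not known.

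In this paper we find the optimum and the rate at which it can be approached. The main observation is that a given reach-avoid controller is needed only near certain hypersurfaces. These can be arranged so that trajectories cross each of them in one direction only, and so that no cell between them can hold a trajectory forever. Our contributions are as follows. Throughout, the input set is closed and convex and the target is open.
\begin{enumerate}
\item We introduce nested control guidance-barrier functions and prove that they certify convex sets of reach-avoid controllers (Theorem~\ref{th:nested}). The lax condition is the case without nesting.
\item If the problem is feasible and the velocities span at least two dimensions almost everywhere, its value is the cost of projecting the nominal controller onto the input set (Theorem~\ref{th:value}). This holds for locally Lipschitz dynamics, and no certificate is assumed. Without the span condition, only the direction of motion at states with collinear velocities adds to the cost.
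\item For such systems with analytic data, polyhedral inputs and an analytic lax controller, one fixed nested certificate gives the optimal value, with excess squared cost $O(1/L)$ at Lipschitz constant $L$. Under a strict boundary inequality, polynomial controllers of degree $d$ give $O(d^{-1+\gamma})$ (Theorem~\ref{th:rate}). Neither exponent can be improved in general (Proposition~\ref{pr:lower}). A fixed lax certificate never gives the optimal value if the projected nominal controller has a trapping region outside the target (Proposition~\ref{pr:gap}).
\item For bounded inputs, the formula for the value fails under uniformly elliptic noise, unless the projected (Lipschitz) nominal controller is already a solution (Proposition~\ref{pr:sde}).
\end{enumerate}

\subsection*{Related Work}
The closest work is \cite{xue}, which builds on the verification conditions in \cite{prajna,xuever}. Converse theorems are known for reach-avoid-stay specifications \cite{meng}, for safety combined with stability \cite{mestres,quartz}, and for reach-avoid verification of uniformly elliptic diffusions \cite{xuesde}. They show that certificates exist, but do not say how close a certified controller can be to a nominal one. Recent synthesis methods include joint sum-of-squares design of a controller and a certificate \cite{mazouz}, and a liveness filter that switches to a backup controller when time runs short \cite{wijk}. Our controllers are static and Lipschitz. We know of no earlier determination of the value of the problem in \cite{xue}, or of the rates above.

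Several of our tools have a history. Boundaries that are crossed in one direction underlie the discontinuous patchy feedbacks of Ancona and Bressan \cite{ancona}. Partitions by level sets of Lyapunov functions \cite{sloth} and by signs of Lie derivatives \cite{tiwari} are used to abstract a fixed vector field, and staged liveness arguments are treated in \cite{tan}. Lemma~\ref{le:converse} is of a classical type, cf.\ \cite{sullivan,prajna}. Lemma~\ref{le:chain} combines the ascending chain argument for Lie derivatives, as in \cite{lzz}, with P\'olya's factorization of linear differential operators \cite{polya}. That a change on a small set can have a large effect is familiar from Alberti's theorem on gradients \cite{alberti} and from the vanishing of $L^2$ geodesic distances \cite{michor}. That a Lipschitz bound limits this effect is also the theme of almost Lyapunov functions \cite{almost}.

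Section~\ref{sec:det} treats deterministic systems and Section~\ref{sec:sto} stochastic ones. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. Proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm of a vector and the Lebesgue measure of a set, and $\|\cdot\|$ for the norm of $L^2(\cC)$. The open $\delta$-neighbourhood of $E$ is $E^\delta$, and $t^+=\max\{t,0\}$. The sign of a number is $-1$, $0$ or $1$. Analytic means real analytic. The letter $c$ denotes positive constants that may change from line to line.

\section{Minimally Invasive Synthesis for Deterministic Systems}
\label{sec:det}

\subsection{Preliminaries}
We study the system
\begin{equation}
\dot x=F(x,u):=f(x)+g(x)u,\quad x\in\R^n,\ u\in\cU\subseteq\R^m,
\end{equation}
with safe set $\cC$ and target set $\Xr$. The following assumption is in force throughout.

\begin{assumption}
\label{as:basic}
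The maps $f,g$ are locally Lipschitz, and $\cU$ is nonempty, closed and convex. The set $\cC=\{h>0\}$ is bounded, where $h$ is $C^1$ and $\partial\cC=\{h=0\}$. The set $\Xr$ is open, and $\cS:=\cC\setminus\Xr$ is nonempty.
\end{assumption}

All examples in \cite{xue} satisfy Assumption~\ref{as:basic}. Note that $\bS\cap\cC=\cS$. A \emph{controller} is a Lipschitz map $u:\bC\to\cU$. We write $F_u(x)=F(x,u(x))$ and $\cL_{p,u}=\nabla p\cdot F_u$. A trajectory \emph{stays} in a set if it lies in that set for all $t\ge0$.

\begin{definition}[Reach-avoid Controllers]
A controller $u$ is a reach-avoid controller if, for every solution of $\dot x=F_u(x)$ with $x(0)\in\cC$, there is $T\ge0$ with $x(T)\in\Xr$ and $x([0,T])\subseteq\cC$.
\end{definition}

\begin{problem}[{\cite[Problem 1]{xue}}]
\label{pb}
Given a nominal feedback $k\in L^2(\cC;\R^m)$, find
\[J^*=\inf\{\|u-k\| : u\text{ is a reach-avoid controller}\}.\]
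\end{problem}

Let $J_L$ be the same infimum over controllers with $\Lip(u)\le L$. Let $\bar k(x)$ be the Euclidean projection of $k(x)$ onto $\cU$, and put $\bar J=\|\bar k-k\|$. By the projection inequality, every controller satisfies
\begin{equation}
\label{eq:proj}
\|u-k\|^2\ge \bar J^2+\|u-\bar k\|^2 .
\end{equation}
Thus $\bar J$ is the cost of the input constraint alone.

We call a controller \emph{lax} if there are $\beta\ge0$, $\epsilon>0$ and a $C^1$ function $w$ such that
\begin{align}
\cL_{h,u}&\ge-\beta h&&\text{on }\cS\cap\{h<\epsilon\},\label{eq:safe}\\
\cL_{w,u}&>0&&\text{on }\bS.\label{eq:lax}
\end{align}
Theorem 3 of \cite{xue} says that lax controllers are reach-avoid controllers. The next lemma describes what \eqref{eq:lax} means.

\begin{lemma}
\label{le:converse}
Let $u$ be a controller and let $Q\subseteq\bC$ be compact. No trajectory of $F_u$ stays in $Q$ if and only if $\cL_{w,u}>0$ on $Q$ for some $C^1$ function $w$. In that case $w$ can be taken to be a polynomial.
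\end{lemma}

\subsection{Synthesis of Near-optimal Controllers}

\subsubsection{Nested Control Guidance-barrier Functions}
Constraint \eqref{eq:safe} acts only near one level set, whereas \eqref{eq:lax} restricts the input everywhere through a single function. We replace \eqref{eq:lax} by constraints near further level sets, together with separate functions on the cells between them.

\begin{definition}
A \emph{nested certificate} on a compact set $Q\subseteq\bC$ is a finite rooted tree $\cT$ in which every node has a region $R\subseteq Q$. The root has region $Q$. An inner node carries a function $p$, and its three children have regions $R\cap\{p<0\}$, $R\cap\{p=0\}$ and $R\cap\{p>0\}$. A leaf carries a pair of functions $(w_1,w_2)$. The functions at a node are $C^1$ near $\overline R$.

A controller $u$ \emph{respects} $\cT$ if, for some $\epsilon>0$,
\begin{equation}
\label{eq:node}
\cL_{p,u}\ge0\quad\text{on }R\cap\{|p|<\epsilon\}
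\end{equation}
at every inner node, and
\begin{equation}
\label{eq:leaf}
\begin{cases}
\cL_{w_1,u}\ge0&\text{on }\overline R,\\
\cL_{w_2,u}>0&\text{on }\overline R\cap\{\cL_{w_1,u}=0\}
\end{cases}
\end{equation}
at every leaf. For $Q=\bS$, let $\cK(\cT)$ be the set of controllers that respect $\cT$ and satisfy \eqref{eq:safe} for some $\beta\ge0$ and $\epsilon>0$. If $\cK(\cT)\ne\emptyset$, we call $h$ a \emph{nested control guidance-barrier function} with certificate $\cT$.
\end{definition}

\begin{theorem}
\label{th:nested}
Let $\cT$ be a nested certificate on $Q$.
\begin{enumerate}
\item If $u$ respects $\cT$, no trajectory of $F_u$ stays in $Q$.
\item If $Q=\bS$, the set $\cK(\cT)$ is convex. Each of its members is a reach-avoid controller and is lax with some polynomial $w$.
\end{enumerate}
\end{theorem}

\begin{remark}
A single leaf carrying $(0,w)$ gives \cite[Theorem 3]{xue}. When the certificate may vary with the controller, the nested and lax conditions therefore accept the same controllers. They differ in the convex set that one \emph{fixed} certificate provides; compare Theorem~\ref{th:rate} with Proposition~\ref{pr:gap}.
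\end{remark}

\subsubsection{The Optimal Value}
A reach-avoid controller admits arbitrarily fine grids whose walls it crosses in one direction.

\begin{lemma}
\label{le:grid}
Let $u_0$ be a controller such that no trajectory of $F_{u_0}$ stays in the compact set $Q\subseteq\bC$. Let $\mathcal B$ be a cover of $Q$ by open balls. There are finitely many nonconstant polynomials $p$, each with $\cL_{p,u_0}>0$ on $Q$, with the following property. Every nonempty subset of $Q$ on which all of them have constant sign has its closure in a ball of $\mathcal B$.
\end{lemma}

We call these \emph{grid polynomials}. Inside a small cell, $u_0$ can be blended with any input whose velocity is nonzero and not exactly opposite to $F_{u_0}$. Such inputs are dense in $\cU$ except on the following set. Let $\Lambda$ consist of those $x\in\cS$ for which $F(x,\cU)$ lies in a line through the origin and contains nonzero vectors of both directions. For a reach-avoid controller $u_0$, put
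\[
\cU_{u_0}(x)=
\begin{cases}
\{v\in\cU: F(x,v)\cdot F_{u_0}(x)\ge0\},&x\in\Lambda,\\
\cU,&x\in\cC\setminus\Lambda.
\end{cases}
\]

\begin{theorem}
\label{th:value}
Let $k\in L^2(\cC;\R^m)$, let $u_0$ be a reach-avoid controller, and let $\eta>0$. There is a reach-avoid controller $u$, equal to $u_0$ outside a compact subset of $\cC$, with
\[\|u-k\|^2\le\|\dist(k,\cU_{u_0})\|^2+\eta .\]
If $u_0$ is lax, $u$ can be chosen lax. Consequently,
\begin{equation}
\label{eq:value}
J^*=\inf_{u_0}\|\dist(k,\cU_{u_0})\|,
\end{equation}
where $u_0$ ranges over the reach-avoid controllers. In particular, if Problem~\ref{pb} is feasible and $|\Lambda|=0$, then
\[J^*=\bar J .\]
\end{theorem}

We have $|\Lambda|=0$ whenever $F(x,\cU)$ spans at least two dimensions for almost every $x\in\cS$. For example, one input ranging over a nontrivial interval suffices if $f$ and $g$ are linearly independent almost everywhere. In this case the set of reach-avoid controllers is either empty or dense in $L^2(\cC;\cU)$, and so is the set of lax controllers. Some condition on $\Lambda$ is needed.

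\begin{proposition}
\label{pr:nec}
If $\Lambda$ has an interior point, there is a Lipschitz $k:\bC\to\cU$ for which $J^*>0=\bar J$.
\end{proposition}

\subsubsection{One Certificate and Optimal Rates}
In Theorem~\ref{th:value} the grid depends on $\eta$, and the Lipschitz constant of $u$ is not controlled. For analytic data, one finite family of hypersurfaces serves for every accuracy.

\begin{assumption}
\label{as:an}
\leavevmode
\begin{enumerate}
\item The maps $f,g,h,k$ are analytic on $\R^n$. Either $\cU$ is a polyhedron or $k(\bC)\subseteq\cU$.
\item At some state, two inputs in $\cU$ give linearly independent velocities.
\item Some lax controller $u_0$ is the restriction of an analytic map on $\R^n$.
\end{enumerate}
\end{assumption}

Nothing is assumed about the nominal closed loop, which may have degenerate equilibria or other invariant sets. The difficulty lies where $F_{\bar k}$ vanishes or is opposite to $F_{u_0}$, since blends can stall there however fine the grid is. The next lemma supplies the additional walls.

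\begin{lemma}
\label{le:chain}
Let $D$ be differentiation along an analytic vector field that does not vanish at $a$, and let $G$ be a nonzero analytic germ at $a$. There are nonzero analytic germs $p_0,\dots,p_{r-1}$ and positive analytic germs $\varphi_0,\dots,\varphi_r$ such that, with $p_r=0$,
\begin{equation}
\label{eq:chain}
G=\varphi_0p_0,\qquad Dp_l=\varphi_{l+1}p_{l+1}\quad(0\le l<r).
\end{equation}
\end{lemma}

\begin{theorem}
\label{th:rate}
Under Assumption~\ref{as:an}, $J^*=\bar J$. Moreover, there are a nested certificate $\cT$ on $\bS$, a compact set $E\subseteq\bC$ and a constant $c$ with the following properties.
\begin{enumerate}
\item For every small $\delta>0$, we have $|E^{3\delta}|\le c\delta$, and $\cK(\cT)$ contains a smooth controller $u_\delta$ with
\begin{gather*}
\Lip(u_\delta)\le c/\delta,\qquad \|u_\delta-k\|^2\le\bar J^2+c\delta,\\
|u_\delta-\bar k|\le c\delta\quad\text{on }\cC\setminus E^{3\delta}.
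\end{gather*}
\item $J_L^2\le\bar J^2+c/L$ for all large $L$.
\item Suppose also that $\cL_{h,u_0}>0$ on $\bS\cap\partial\cC$, and fix $\gamma\in(0,1)$. For all large $d$ there is a polynomial controller $u$ of degree at most $d$, lax with a polynomial $w$, such that
\[\|u-k\|^2\le\bar J^2+c\,d^{-1+\gamma}.\]
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that at each point of $\bS\cap\partial\cC$ some input in $\cU$ gives $\nabla h\cdot F>0$. Then any lax controller $u$ yields a polynomial $u_0$ as required in part 3. Indeed, a partition of unity gives a controller $u_1$ with $\cL_{h,u_1}>0$ on $\bS\cap\partial\cC$. For small $t>0$, the controller $(1-t)u+tu_1$ satisfies this strict inequality and \eqref{eq:lax}. Extend it continuously to a cube, with values in $\cU$, and take a Bernstein polynomial of high degree.
\end{remark}

We next show that the rates are optimal. For Lipschitz $k$, say that $\bar k$ has a \emph{trapping region} if there is a $C^1$ function $V$ on an open set $\cN\subseteq\cS$ such that $\{V\le1\}$ is compact, $\{V\le0\}$ is nonempty, and $\cL_{V,\bar k}<0$ on $\{0\le V\le1\}$.

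\begin{proposition}
\label{pr:lower}
Let $k$ be Lipschitz on $\bC$.
\begin{enumerate}
\item If $\cL_{h,\bar k}<0$ at some point of $\partial\cC\setminus\overline{\Xr}$, then $J_L^2\ge\bar J^2+c/L$ for all large $L$.
\item If $\bar k$ has a trapping region, then $J_L^2\ge\bar J^2+cL^{1-n}$ for all large $L$. If $\cU$ is also bounded, every polynomial reach-avoid controller of degree at most $d$ satisfies $\|u-k\|^2\ge\bar J^2+cd^{1-n}$, for all large $d$.
\end{enumerate}
\end{proposition}

Under Assumption~\ref{as:an} we thus have $J_L^2-\bar J^2=\Theta(1/L)$ in the first case in every dimension $n\ge2$, and in the second case in the plane. The planar case also shows that the exponent $-1$ of $d$ cannot be improved; see Example~\ref{ex:trap}. Finally, the convex sets provided by \cite{xue} can stay a positive distance from the optimum.

\begin{proposition}
\label{pr:gap}
Let $k$ be Lipschitz on $\bC$. The infimum of $\|u-k\|$ is strictly larger than $\bar J$ over each of the following sets:
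\begin{enumerate}
\item the controllers satisfying \eqref{eq:lax} for any one fixed $w$, provided that $\bar k$ has a trapping region;
\item the controllers with $\cL_{h,u}\ge0$ on $\bS$, provided that $\cL_{h,\bar k}<0$ at an interior point of $\cS$.
\end{enumerate}
\end{proposition}

The second set contains every controller allowed by the exponential or asymptotic condition of \cite{xue}.

\section{Minimally Invasive Synthesis for Stochastic Systems}
\label{sec:sto}
Nondegenerate noise carries the state through thin walls. In this section we show that it changes the optimal value as well.

\subsection{Preliminaries}
Consider $dX=F_u(X)\,dt+\sigma(X)\,dW$, where $\sigma$ is locally Lipschitz and $W$ is a standard Wiener process. Let $P_u(x)$ be the probability, for $X_0=x$, that some $T\ge0$ satisfies $X_T\in\Xr$ and $X_t\in\cC$ for all $t\le T$. As in \cite{xue}, a controller is now called a reach-avoid controller if $P_u\ge h$ on $\cC$.

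\subsection{A Lower Bound on the Cost}
\begin{proposition}
\label{pr:sde}
Let $\cU$ be compact, let $k$ be Lipschitz on $\bC$, and let $\sigma\sigma^\top$ be positive definite on $\bC$. Put $\Delta=\sup_{\cC}(h-P_{\bar k})^+$. There is $c>0$ such that every reach-avoid controller satisfies
\[\|u-k\|^2\ge\bar J^2+c\Delta^{2n}.\]
Hence the infimal cost is $\bar J$ if and only if $\bar k$ is a reach-avoid controller.
\end{proposition}

\section{Examples}
\label{sec:ex}
In the first two examples $h=1-x^2-y^2$ and $\Xr=\{x^2+y^2<0.01\}$.

\begin{example}
Take Example 3 of \cite{xue},
\[\dot x=2x+y+u_1,\qquad \dot y=3x+y+u_2,\]
with $\cU=[-3,3]^2$ and $k=0$. The best cost reported there, for linear controllers, is $3.1563$. The controller
\[u_0=-\tfrac12(5x+2y,\ 5x+3y)\]
takes values in $\cU$ on $\bC$. It gives $\dot x=-x/2$, $\dot y=(x-y)/2$ and $\cL_{h,u_0}=x^2-xy+y^2$, so it is lax with $w=h$. Also $\cL_{h,k}(1,0)=-4$. Hence $J^*=0$ and $J_L=\Theta(L^{-1/2})$.

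Here the walls can be written down. Let $E$ consist of the unit circle and the three diameters $x=0$ and $y=\pm\sqrt5\,x$. Put
\[\chi=\min\{1,(\dist(\cdot,E)/\delta-1)^+\},\qquad u=(1-\chi)u_0 .\]
Then \eqref{eq:safe} holds. Suppose that a trajectory stays in $\bS$. It cannot enter the strip $|x|\le\delta$, because it would remain there with $h$ increasing at a positive rate. With $\mu=y/x$ and $I=\mu+\ln|x|$, we compute
\[\dot I=\chi\,(5-\mu^2),\qquad \dot\mu=\tfrac12\ \text{ where }\chi=0 .\]
Each line $\mu=\pm\sqrt5$ is therefore met at most once. Afterwards one of the pairs $(\pm I,\mu)$ satisfies \eqref{eq:leaf} on the closure of the remaining trajectory, contrary to Theorem~\ref{th:nested}. By Lemma~\ref{le:converse}, $u$ is lax for every $\delta>0$. Since $|u_0|\le4$ and $|E^{2\delta}\cap\cC|\le(4\pi+24)\delta$, its cost is at most $25\sqrt\delta$.
\end{example}

\begin{example}
\label{ex:trap}
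Let $(\dot x,\dot y)=u\in[-2,2]^2$ and $k=(\frac12-x,-y)$. The nominal controller is safe, but it has a trapping region around $(\frac12,0)$. All hypotheses of Theorem~\ref{th:rate} hold with $u_0=-(x,y)$. One nested certificate therefore gives infimal cost $0$, while every fixed lax certificate gives a positive infimum. For large $d$, the infimal squared cost at degree $d$ lies between constant multiples of $d^{-1}$ and $d^{-1+\gamma}$.
\end{example}

\begin{example}
Let $\dot x=u\in[-1,1]$, $\cC=(-1,1)$, $\Xr=(-0.1,0.1)$ and $k(x)=x$. Here $\Lambda=\cS$, and the reach-avoid controllers are those with $xu(x)<0$ on $\cS$. Formula \eqref{eq:value} gives $(J^*)^2=2\int_{0.1}^1x^2\,dx=0.666$, although $\bar J=0$.
\end{example}

\section{Conclusion}
\label{sec:con}
Under Assumption~\ref{as:basic}, and with velocities spanning at least two dimensions almost everywhere, a feasible deterministic reach-avoid specification adds nothing to the infimal $L^2$ cost. Controllers should therefore be compared at a given Lipschitz constant or degree. For both we obtained the optimal exponent under the hypotheses of Theorem~\ref{th:rate}.

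Our constructions start from one reach-avoid controller and do not decide feasibility. They give no bound on the degree of $w$, and no bound on the arrival time that is uniform in $\delta$. These questions, and the value of the stochastic problem, are left for future work.

\section{Appendix}

\textbf{The proof of Lemma~\ref{le:converse}:}
\begin{proof}
If $\cL_{w,u}>0$ on $Q$, then $w$ would be unbounded along a trajectory that stays in $Q$, which is impossible.

Conversely, suppose that no trajectory stays in $Q$. Extend $F_u$ to a bounded Lipschitz field on $\R^n$ with flow $\phi_t$, and put
\[A(t,x)=\int_0^t\dist(\phi_s(x),Q)\,ds .\]
The open sets $\{A(T,\cdot)>0\}$ increase with $T$ and cover $Q$. Fix $T$ such that this set contains $Q$. The function $z(x)=-\int_0^Te^{-A(t,x)}dt$ is Lipschitz, and
\[z(\phi_\tau(x))=-e^{A(\tau,x)}\int_\tau^{T+\tau}e^{-A(t,x)}dt .\]
Its derivative along the flow is therefore the continuous function
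\[\zeta=\dist(\cdot,Q)\,z+1-e^{-A(T,\cdot)},\]
which is positive on $Q$. By Rademacher's theorem, $\nabla z\cdot F_u=\zeta$ almost everywhere. If $\psi$ is a mollifier supported in the ball of radius $\epsilon$, then
\[|\nabla(z*\psi)\cdot F_u-\zeta*\psi|\le\Lip(z)\Lip(F_u)\,\epsilon .\]
So $\cL_{z*\psi,u}>0$ on $Q$ for small $\epsilon$. Take for $w$ a polynomial close to $z*\psi$ in the $C^1$ norm on a cube containing $Q$.
\end{proof}

\textbf{The proof of Theorem~\ref{th:nested}:}
\begin{proof}
1) Suppose that $x(t)$ stays in $Q$, and that it lies in the region of an inner node for all large $t$. Choose a nondecreasing $C^1$ function $\psi:\R\to\R$ that preserves signs and has $\psi'=0$ outside $(-\epsilon,\epsilon)$. By \eqref{eq:node}, $\psi(p(x(t)))$ is eventually nondecreasing. Its sign is then eventually constant, so $x(t)$ eventually remains in the region of one child.

By induction, $x(t)$ eventually remains in the region $R$ of a leaf. Its $\omega$-limit set $\Omega\subseteq\overline R$ is nonempty, compact and invariant. Since $w_1(x(t))$ is eventually nondecreasing and bounded, $w_1$ is constant on $\Omega$. Thus $\cL_{w_1,u}=0$ on $\Omega$, and \eqref{eq:leaf} gives $\cL_{w_2,u}>0$ there. This is impossible at a maximum of $w_2$ on $\Omega$.

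2) Lie derivatives are affine in $u$. A convex combination of two members of $\cK(\cT)$ satisfies \eqref{eq:safe} and \eqref{eq:node} with the larger $\beta$ and the smaller $\epsilon$. Condition \eqref{eq:leaf} says that $(\cL_{w_1,u},\cL_{w_2,u})$ is lexicographically positive, which is also preserved.

By part 1 and Lemma~\ref{le:converse}, each member is lax with a polynomial $w$. A trajectory that starts in $\cS$ cannot stay in $\cS$. While it is in $\cS$, \eqref{eq:safe} gives $h(x(t))\ge e^{-\beta t}\min\{h(x(0)),\epsilon\}$. So it is in $\cC$ at its exit time from $\cS$ and shortly afterwards, and hence it enters $\Xr$ before leaving $\cC$.
\end{proof}

\textbf{The proof of Lemma~\ref{le:grid}:}
\begin{proof}
We may assume $Q\ne\emptyset$. Lemma~\ref{le:converse} gives a polynomial $q_0$ with $\cL_{q_0,u_0}>0$ on $Q$. For small $\alpha>0$, the same holds for $q_i=q_0+\alpha x_i$, $1\le i\le n$. Given $\theta>0$, take the polynomials $q_i-j\theta$ with $0\le i\le n$, $j\in\mathbb Z$ and $|j|\theta\le\max_Q|q_i|+\theta$.

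On a subset of $Q$ where they all have constant sign, each $q_i$ varies by at most $\theta$. Hence $x_i=(q_i-q_0)/\alpha$ varies by at most $2\theta/\alpha$. Choose $\theta$ so that $2\sqrt n\,\theta/\alpha$ is smaller than a Lebesgue number of $\mathcal B$.
\end{proof}

We will use the following consequence of compactness.
\begin{itemize}
\item[$(*)$] If $\cL_{p,u_0}\ge0$ on $R$, and $u=u_0$ near $\overline R\cap\{p=0\}$, then \eqref{eq:node} holds for small $\epsilon$.
\end{itemize}

\textbf{The proof of Theorem~\ref{th:value}:}
\begin{proof}
Write $F_0=F_{u_0}$. This field has no zero in $\cS$.

\emph{Step 1: usable inputs.}
Call $v\in\cU$ usable at $x\in\cS$ if $F(x,v)$ is not of the form $-tF_0(x)$ with $t\ge0$. At $x\in\cC\cap\Xr$, call every input usable. The usable pairs $(x,v)$ form a relatively open subset of $\cC\times\cU$.

We claim that the closure of the set of usable inputs at $x$ is $\cU_{u_0}(x)$. Only $x\in\cS$ needs an argument. Suppose first that some $F(x,v^*)$ is linearly independent of $F_0(x)$. Then $x\notin\Lambda$, and an unusable $v$ is the limit of the usable inputs $(1-t)v+tv^*$ as $t\downarrow0$. Otherwise all velocities are multiples of $F_0(x)$, and $v$ is usable exactly when $F(x,v)\cdot F_0(x)>0$. Mixing with $u_0(x)$ shows that the closure is $\{v\in\cU:F(x,v)\cdot F_0(x)\ge0\}$. This set equals $\cU$ if $x\notin\Lambda$, and the claim follows.

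\emph{Step 2: finitely many input values.}
Let $(v_j)$ be a dense sequence in $\cU$, and let $O_j\subseteq\cC$ be the open set where $v_j$ is usable. By Step 1,
\[\rho(x):=\dist(k(x),\cU_{u_0}(x))=\inf_{j:\,x\in O_j}|k(x)-v_j| .\]
So $\rho$ is measurable, and $\rho\le|k-u_0|$. Put $\eta'=\eta/(|\cC|+2)$. Partition $\cC$ into measurable sets $M_j$ according to the first index $j$ with $x\in O_j$ and $|k(x)-v_j|^2\le\rho(x)^2+\eta'$.

By inner regularity, there are finitely many compact sets $A_j\subseteq M_j$ such that the integral of $|u_0-k|^2$ over $\cC\setminus\bigcup_jA_j$ is less than $\eta'$. Choose pairwise disjoint compact neighbourhoods $A'_j\subseteq O_j$ of these sets, and let $A=\bigcup_jA'_j$. We consider controllers
\begin{equation}
\label{eq:blend}
u=u_0+\sum_j\chi_j\,(v_j-u_0),
\end{equation}
where $\chi_j:\R^n\to[0,1]$ is Lipschitz and supported in $A'_j$.

\emph{Step 3: confinement.}
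For each $a\in A$, the $F_0$-trajectory from $a$ is in $\Xr$ at some time $t_a$ and in $\cC$ on $[0,t_a]$. The same holds, with the same $t_a$, for all initial states in a compact neighbourhood of $a$. Finitely many such neighbourhoods cover $A$. Let $Q$ be the union of the corresponding trajectory segments, with $\Xr$ removed. It is a compact subset of $\cS$, and no trajectory of $F_0$ stays in it.

Let $u$ be as in \eqref{eq:blend}. A trajectory of $F_u$ that starts in $A\cap\cS$ lies in $Q$ as long as it remains in $\cS$. Indeed, since its most recent visit to $A$ it has followed $F_0$ without meeting $\Xr$, so it is on one of the segments.

If $u_0$ is lax, we take $Q=\bS$ instead. In both cases $Q\cap A\subseteq\cS$ and $F_0\ne0$ on $Q$.

\emph{Step 4: the certificate.}
For each $a\in Q$ we choose a ball $B_a$ centred at $a$ and a vector $\ell_a$ such that $\ell_a\cdot F_u>0$ on $B_a\cap\bC$ for every $u$ of the form \eqref{eq:blend}. If $a\notin A$, take $\ell_a=F_0(a)$ and a small ball that misses $A$. If $a\in A'_j$, take
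\[\ell_a=\frac{F_0(a)}{|F_0(a)|}+\frac{F(a,v_j)}{|F(a,v_j)|}.\]
As $v_j$ is usable at $a$, this vector has positive inner product with both $F_0$ and $F(\cdot,v_j)$ near $a$. On a small ball that misses the other sets $A'_i$, the field $F_u$ is a convex combination of these two.

Apply Lemma~\ref{le:grid} to these balls, and split $Q$ successively by all grid polynomials. Give each nonempty leaf region $R$ the pair $(0,\ell_a\cdot x)$, where $\overline R\subseteq B_a$. Let $Z$ be the union of the zero sets of the grid polynomials, a closed null set. If every $\chi_j$ vanishes near $Z$, then $u$ respects this certificate by $(*)$.

In the lax case $u$ also satisfies \eqref{eq:safe}, since $u=u_0$ near $\partial\cC$. By Theorem~\ref{th:nested}, it is a lax reach-avoid controller. In the general case, a trajectory from $\cS$ follows $F_0$ until it either enters $\Xr$ within $\cC$ or meets $A\cap\cS$. In the latter event it lies in $Q$ for as long as it remains in $\cS$. By Theorem~\ref{th:nested} it cannot stay in $Q$. Since $Q$ is a compact subset of $\cC$, the trajectory enters $\Xr$ before leaving $\cC$.

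\emph{Step 5: the cost.}
Choose sequences of functions $\chi_j$, each supported in $A'_j\setminus Z$, that converge pointwise to the indicators of $A_j\setminus Z$. By dominated convergence, $\|u-k\|^2$ tends to
\[\sum_j\int_{A_j}|v_j-k|^2+\int_{\cC\setminus\bigcup_jA_j}|u_0-k|^2 .\]
This is at most $\|\rho\|^2+(|\cC|+1)\eta'<\|\rho\|^2+\eta$, which proves the first assertion.

Finally, every reach-avoid controller satisfies $u_0(x)\in\cU_{u_0}(x)$, so $\|u_0-k\|\ge\|\dist(k,\cU_{u_0})\|$. This gives \eqref{eq:value}.
\end{proof}

\textbf{The proof of Proposition~\ref{pr:nec}:}
\begin{proof}
Let $a$ be interior to $\Lambda$. Choose $v^\pm\in\cU$ whose velocities at $a$ are nonzero and of opposite directions, and put $e=F(a,v^+)$. On a small ball $B\subseteq\Lambda$ we have $\pm e\cdot F(x,v^\pm)\ge c$. For a reach-avoid controller $u$ and $x\in B$, the vector $F_u(x)$ is a nonzero multiple of $F(x,v^+)$. Hence $e\cdot F_u$ has constant sign on $B$.

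Let $k:\bC\to\cU$ be Lipschitz, equal to $v^+$ on one ball inside $B$ and to $v^-$ on another. On one of these two balls, $|e\cdot g(u-k)|\ge c$. So $\|u-k\|$ has a positive lower bound independent of $u$.
\end{proof}

\textbf{The proof of Lemma~\ref{le:chain}:}
\begin{proof}
Choose analytic coordinates $(s,y)$ centred at $a$ with $D=\partial_s$. The ring of analytic germs is Noetherian, so the ideals $(G,DG,\dots,D^jG)$ stabilize. Hence $G$ solves an equation
\[D^\nu G+a_{\nu-1}D^{\nu-1}G+\dots+a_0G=0\]
with analytic coefficients. Regard it as a linear differential equation in $s$ with parameter $y$. Let $\varphi_0$ be the solution with $\varphi_0=1$ and $D^j\varphi_0=0$, $0<j<\nu$, on $\{s=0\}$. It is analytic and positive near $a$.

Put $p_0=G/\varphi_0$, substitute $G=\varphi_0p_0$ in the equation, and divide by $\varphi_0$. The coefficient of $p_0$ vanishes, so $Dp_0$ solves a monic equation of order $\nu-1$ with analytic coefficients. If $Dp_0=0$, stop with $r=1$ and $\varphi_1=1$. Otherwise repeat with $Dp_0$ and its equation. The process ends within $\nu$ steps, since a monic equation of order zero has only the zero solution.
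\end{proof}

\textbf{The proof of Theorem~\ref{th:rate}:}
\begin{proof}
We use three known results. In the first two, $p\not\equiv0$ is analytic on a connected open set $\cN\subseteq\R^n$, with zero set $Z$.
\begin{itemize}
\item[(a)] \emph{Uniformization} \cite[Theorem 0.1]{bm}. The set $Z$ is the image of an analytic manifold of dimension at most $n-1$ under a proper analytic map into $\cN$.
\item[(b)] \emph{\L ojasiewicz's inequality} \cite[Section 6]{bm}. On each compact subset of $\cN$, $|p|\ge c\min\{1,\dist(\cdot,Z)\}^M$ for some $c,M>0$.
\item[(c)] \emph{Jackson's theorem}, see \cite{bagby}. A $C^\nu$ function supported in a fixed cube can be approximated on that cube by a polynomial of degree at most $d$, with uniform error at most $c_\nu d^{-\nu}$ times its $C^\nu$ norm.
\end{itemize}
By (a), a compact subset of $Z$ lies in finitely many Lipschitz images of cubes of dimension at most $n-1$. It is thus covered by $O(\delta^{1-n})$ balls of radius $\delta$, and its $\delta$-neighbourhood has measure $O(\delta)$.

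Write $F_0=F_{u_0}$. It is analytic on $\R^n$ and has no zero in $\bS$. All objects in Steps 1 and 2, and all constants below, are independent of $\delta$.

\emph{Step 1: analytic pieces of $\bar k$.}
There are analytic functions $b_1,\dots,b_N\not\equiv0$ on $\R^n$ with the following property. For each $i\in\{\pm1\}^N$, the map $\bar k$ agrees on
\[P_i=\{x\in\cC: i_jb_j(x)>0\text{ for all }j\}\]
with a map $k_i$ that is analytic on $\R^n$. If $k(\bC)\subseteq\cU$, take $N=0$. If $\cU$ is a polyhedron, the projection onto $\cU$ is affine on each of finitely many polyhedra covering $\R^m$. Compose the affine functions defining these polyhedra with $k$, and discard those compositions that vanish identically.

By Assumption~\ref{as:an} and analyticity, two fixed inputs give independent velocities on a dense open set. So there is $v^*\in\cU$ such that $F(\cdot,v^*)$ and $F_0$ are independent somewhere. Put $\hat k_i=k_i$ if $F_{k_i}$ and $F_0$ are independent somewhere, and $\hat k_i=v^*$ otherwise. In both cases $F_{\hat k_i}$ and $F_0$ are independent on a dense open set.

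\emph{Step 2: the certificate and the set $E$.}
Near each $a\in\bS$ choose analytic coordinates $(s,y)\in\R\times\R^{n-1}$ in which $F_0=\partial_s$. For each $i$, Step 1 gives a component $y_{[i]}$ of $y$ such that
\[G_i:=\cL_{y_{[i]},\hat k_i}\]
is a nonzero germ at $a$. Call the germs $b_j$ and $G_i$ the \emph{heads} at $a$, and apply Lemma~\ref{le:chain} to each of them. Choose a ball $B_a$ centred at $a$ so small that the coordinates, the chains, the identities \eqref{eq:chain} and the positivity of the $\varphi_l$ are valid on the concentric ball $3B_a$. Select a finite cover of $\bS$ by such balls, and take grid polynomials for it from Lemma~\ref{le:grid}.

Let $E$ be the intersection of $\bC$ with the union of
\begin{itemize}
\item the zero sets of $h$, of the $b_j$ and of the grid polynomials;
\item for each ball $B$ of the cover, the zeros in $\overline{2B}$ of the members $p_0,\dots,p_{r-1}$ of each of its chains.
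\end{itemize}
Then $E$ is compact and contains $\partial\cC$, and $|E^{3\delta}|\le c\delta$ for small $\delta$.

To build $\cT$, first split $\bS$ by all grid polynomials. Assign to each nonempty region a ball $B$ of the cover containing its closure. Then, for each chain of $B$ in turn, split by $\pm p_{r-1},\dots,\pm p_0$ in this order. When $p_l$ is reached, $p_{l+1}$ has constant sign on the current region. We use $\varsigma p_l$, with $\varsigma\in\{\pm1\}$ chosen so that $\varsigma p_{l+1}\ge0$ there. By \eqref{eq:chain}, $\cL_{\varsigma p_l,u_0}\ge0$ on that region.

Every head has constant sign on a nonempty leaf region $R$. If some head vanishes on $R$, then $\overline R\subseteq E$, and the leaf carries $(0,s)$. Otherwise let $i$ be the sign pattern of the $b_j$ on $R$, and let $\varsigma$ be the sign of $G_i$ on $R$. The leaf then carries $(\varsigma y_{[i]},s)$.

\emph{Step 3: the controllers.}
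Let $\chi$ be the convolution of the indicator of $\cC\setminus E^{2\delta}$ with a standard mollifier of radius $\delta$. Since $\partial\cC\subseteq E$, it vanishes on $E^\delta$ and outside $\cC$, and it equals $1$ on $\cC\setminus E^{3\delta}$. Its support is a compact subset of the union of the disjoint open sets $P_i$. Define
\[u_\delta=u_0+\chi\big((1-\delta)k_i+\delta\hat k_i-u_0\big)\quad\text{on }P_i,\]
and $u_\delta=u_0$ elsewhere. Then $u_\delta$ is smooth, maps $\bC$ into $\cU$, and satisfies
\begin{equation}
\label{eq:der}
\|u_\delta-u_0\|_{C^\nu(\R^n)}\le c_\nu\delta^{-\nu}\qquad(\nu\ge0).
\end{equation}
For each ball $B$ of the cover,
\begin{equation}
\label{eq:trans}
\cL_{y_{[i]},u_\delta}=\theta_i\,\chi\,G_i\quad\text{on }P_i\cap B,
\end{equation}
with $\theta_i\in\{1,\delta\}$. Indeed, $F_0$ annihilates $y_{[i]}$, and either $\hat k_i=k_i$, or $F_{k_i}$ is a multiple of $F_0$ on $B$.

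Since $u_\delta=u_0$ near $E$, constraint \eqref{eq:safe} holds, and \eqref{eq:node} holds by $(*)$. Now let $x\in\overline R$ for a leaf region $R$. If $\chi(x)=0$, the two Lie derivatives in \eqref{eq:leaf} are $0$ and $1$. If $\chi(x)>0$, then $x\in\cC\setminus E$, so no head vanishes at $x$. The heads then have the same signs at $x$ as on $R$, and the first Lie derivative is positive by \eqref{eq:trans}. Hence $u_\delta\in\cK(\cT)$.

We have $|u_\delta-\bar k|\le c$ on $\cC$, and $|u_\delta-\bar k|\le c\delta$ on $\cC\setminus E^{3\delta}$. Therefore
\[\|u_\delta-k\|^2-\bar J^2\le c\int_\cC|u_\delta-\bar k|\le c\delta .\]
With \eqref{eq:der} this proves part 1, and with \eqref{eq:proj} it gives $J^*=\bar J$. Part 2 follows by taking $\delta=c/L$.

\emph{Step 4: robustness.}
Assume the hypothesis of part 3, and let $\delta$ be small. If $x\in B$ and $\chi(x)>0$, the open ball of radius $\delta$ about $x$ lies in $(\cC\cap2B)\setminus E$. By (b), there is $M\ge1$ such that, for every ball $B$ and every nonzero member $p_l$ of its chains,
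\begin{equation}
\label{eq:loj}
|p_l|\ge\delta^M\quad\text{on }B\cap\{\chi>0\}.
\end{equation}
Put $\eta=\delta^{M+2}$. We claim that, for small $\delta$, every controller $u$ with $|u-u_\delta|\le\eta$ on $\bC$ is lax with a polynomial $w$.

On $E$ we have $|u-u_0|\le\eta$. So $\cL_{h,u}>0$ on $\bS\cap\partial\cC$, which gives \eqref{eq:safe} by compactness. By Lemma~\ref{le:converse}, it remains to exclude a trajectory $x(t)$ of $F_u$ that stays in $\bS$. Each grid polynomial has positive derivative at its zeros along $x(t)$, and thus has at most one zero. Hence $x(t)$ eventually remains in one ball $B$.

For each chain of $B$, we show by downward induction on $l$ that some $\varsigma_l\in\{\pm1\}$ satisfies
\begin{equation}
\label{eq:settle}
\varsigma_l\,p_l(x(t))\ge-c\eta\quad\text{for all large }t,
\end{equation}
with $c$ independent of $\delta$, $u$ and the trajectory. This is trivial for $p_r=0$. Suppose that it holds for $l+1$. At large times when $\chi(x(t))=0$, we have $|u-u_0|\le\eta$. So \eqref{eq:chain} gives, for a constant $c_1>0$,
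\[\varsigma_{l+1}\cL_{p_l,u}\ge-c_1\eta,\qquad \cL_{s,u}\ge\tfrac12 .\]
Put $q=\varsigma_{l+1}p_l+4c_1\eta s$. At a zero of $q$ in $B$ we have $|p_l|\le c\eta<\delta^M$, so $\chi=0$ by \eqref{eq:loj}. Thus $q(x(t))$ has derivative at least $c_1\eta$ at all its late zeros, and its sign is eventually constant. Since $|q-\varsigma_{l+1}p_l|\le c\eta$, this proves \eqref{eq:settle} for $l$.

Take $l=0$ in \eqref{eq:loj} and \eqref{eq:settle}. It follows that each head has one and the same sign at all large times when $\chi(x(t))>0$. By \eqref{eq:trans}, there are therefore a fixed $i$, a fixed $\varsigma\in\{\pm1\}$ and a constant $c_2$ such that, at all large times,
\[\varsigma\cL_{y_{[i]},u_\delta}\ge\chi\,\delta^{M+1}/c_2,\qquad \cL_{s,u_\delta}\ge1-c_2\chi .\]
Put $\lambda=\delta^{M+1}/c_2^2$ and $z=\varsigma y_{[i]}+\lambda s$. At all large times $\cL_{z,u_\delta}\ge\lambda$, and so $\cL_{z,u}\ge\lambda-c\eta\ge\lambda/2$. This contradicts the boundedness of $z$ on $B$, and proves the claim.

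\emph{Step 5: polynomial approximation.}
Let $\delta=d^{-1+\gamma}$, and fix $\nu$ with $\gamma\nu>M+2$. Multiply $u_\delta$ by a fixed smooth cutoff equal to $1$ on $\bC$. By (c) and \eqref{eq:der}, some polynomial map $\tilde u$ of degree at most $d$ satisfies $|\tilde u-u_\delta|\le e:=c\,d^{-\gamma\nu}$ on $\bC$. After orthogonal projection, we may assume that $\tilde u$ takes values in the affine hull of $\cU$.

Let $\cU$ contain the closed ball of that hull with centre $v^\circ$ and radius $\rho>0$. Put $t=e/\rho$, which is less than $1$ for large $d$. The polynomial
\begin{align*}
u&=(1-t)\tilde u+tv^\circ\\
&=(1-t)u_\delta+t\Big(v^\circ+\frac{1-t}{t}(\tilde u-u_\delta)\Big)
\end{align*}
maps $\bC$ into $\cU$. For large $d$ we have $|u-u_\delta|\le ce\le\delta^{M+2}$. By Step 4, $u$ is lax with a polynomial $w$. By part 1, $\|u-k\|^2\le\bar J^2+c\delta$.
\end{proof}

\textbf{The proof of Proposition~\ref{pr:lower}:}
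\begin{proof}
Let $u$ be a reach-avoid controller with $\Lip(u)\le L$, where $L\ge\Lip(\bar k)$. If $|u-\bar k|\ge\alpha$ at a point, then $|u-\bar k|\ge\alpha/2$ within distance $r=\alpha/(4L)$ of it. By \eqref{eq:proj}, it suffices to bound $\|u-\bar k\|^2$ from below.

1) At the given point $\nabla h\ne0$. So some compact piece $\Gamma\subseteq\partial\cC\setminus\overline{\Xr}$ around it is a $C^1$ hypersurface on which $\cL_{h,\bar k}\le-c$. We have $\cL_{h,u}\ge0$ on $\Gamma$, since otherwise trajectories from nearby points of $\cC$ would reach $\partial\cC$ before $\Xr$. Hence $|u-\bar k|\ge\alpha$ on $\Gamma$, with $\alpha>0$ independent of $u$. Since $|\Gamma^r\cap\cC|\ge cr$ for small $r$, we get $\|u-\bar k\|^2\ge c/L$.

2) Fix $b\in[0,1]$. A trajectory of $F_u$ from $\{V\le0\}$ must leave the compact set $\{V\le b\}$. At its exit point $x_b$ we have $V=b$ and $\cL_{V,u}\ge0$. Hence $|u-\bar k|(x_b)\ge\alpha$, with $\alpha>0$ independent of $u$ and $b$.

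Let $H$ bound $|\nabla V|$ on a fixed compact neighbourhood of $\{V\le1\}$ in $\cN$. For small $r$, levels $b$ spaced $3Hr$ apart give at least $1/(3Hr)$ disjoint balls of radius $r$ about the points $x_b$. Thus $\|u-\bar k\|^2\ge cr^{n-1}$.

This argument uses the bound on the derivative of $u$ only in a fixed compact subset of $\cC$. If $\cU$ is bounded and $u$ is a polynomial of degree at most $d$, Bernstein's inequality on line segments in $\cC$ bounds that derivative by $cd$. So we may take $L=cd$.
\end{proof}

\textbf{The proof of Proposition~\ref{pr:gap}:}
\begin{proof}
If the infimum were $\bar J$, then by \eqref{eq:proj} the set would contain controllers $u_j\to\bar k$ in $L^2$. In the second case this gives $\cL_{h,\bar k}\ge0$ on the interior of $\cS$, a contradiction.

In the first case it gives $\cL_{w,\bar k}\ge0$ on $\cN$. Let $a$ maximize $w$ on $\{V\le1\}$. The $F_{\bar k}$-trajectory from $a$ lies in the open set $\{V<1\}$ for $t>0$, and $w$ does not decrease along it. So $w$ has a local maximum in $\cN$. There $\nabla w=0$, contrary to $\cL_{w,u_j}>0$.
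\end{proof}

\textbf{The proof of Proposition~\ref{pr:sde}:}
\begin{proof}
Fix $x\in\cC$ and $T>0$. Under $\mathbb P$, let $X$ be the closed loop of $\bar k$ started at $x$, and let $\tau$ be its exit time from $\cC$. The function
\[\xi=\sigma^\top(\sigma\sigma^\top)^{-1}g\,(u-\bar k)\]
is bounded on $\bC$. Let $\mathbb Q$ have as its density with respect to $\mathbb P$ the stochastic exponential of $\int\xi(X_t)\cdot dW_t$ at time $T\wedge\tau$. By Girsanov's theorem and uniqueness in law, $X$ stopped at $T\wedge\tau$ has under $\mathbb Q$ the law of the stopped closed loop of $u$. Moreover,
\[\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\tfrac12\,\mathbb E\int_0^{T\wedge\tau}|\xi(X_t)|^2dt .\]

Krylov's estimate \cite[Section 2.2]{krylov} applies to bounded coefficients and uniformly elliptic noise on a bounded open set. It gives $\mathbb E\int_0^\tau|\psi(X_t)|\,dt\le c\|\psi\|_{L^n(\cC)}$ for Borel $\psi$, with $c$ independent of $x$. Since $\cU$ is bounded, we obtain
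\[\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le c\Big(\int_\cC|u-\bar k|^{2n}\Big)^{1/n}\le c\|u-\bar k\|^{2/n}.\]
The event that the specification is met by time $T$ depends only on the stopped path. Apply Pinsker's inequality to it and let $T\to\infty$. This yields
\[|P_u(x)-P_{\bar k}(x)|\le c\|u-\bar k\|^{1/n}.\]
If $P_u\ge h$ on $\cC$, then $\Delta\le c\|u-\bar k\|^{1/n}$, and \eqref{eq:proj} gives the stated bound. Finally, $\Delta=0$ exactly when $\bar k$ is a reach-avoid controller, and its cost is then $\bar J$.
\end{proof}

\end{document}
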